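# Propriety of posteriors in fully Bayesian spline smoothing of vector responses

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When $k$ correlated normal responses are observed at common design points and smoothed with a common penalty, the two variance components of the Bayesian spline model become covariance matrices. For independent priors of inverse Wishart type, with arbitrary real exponents and arbitrary symmetric scale matrices, we characterise propriety of the posterior for every $k$ and every dataset. The case $k=1$ gives the main theorem of Speckman & Sun (2003). We also treat additive models under shrinkage inverse Wishart priors, when the design spaces of the terms are nested or linearly independent according to a tree. For these models a finite system of inequalities is always necessary. It is sufficient if certain residual matrices are positive definite and at most one of the relevant scale matrices is singular without being zero.

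*Some key words:* Additive model; Improper prior; Inverse Wishart distribution; Jeffreys prior; Multivariate variance components; Partially informative normal; Spline smoothing.

## 1. INTRODUCTION

A smoothing spline is a posterior mean under an improper Gaussian prior (Wahba, 1978). A fully Bayesian analysis also needs priors for the error variance and the variance of the Gaussian process, and these are often improper too. Speckman & Sun (2003, Theorem 3) determined which priors of inverse gamma type give a proper posterior. Their result covers the partially informative normal class, which contains smoothing spline, thin-plate spline and intrinsic autoregressive priors. Scalar responses with more variance components have been studied by Hobert & Casella (1996), Sun et al. (2001), Sun & Speckman (2008) and Fahrmeir & Kneib (2009).

Several curves or maps are often estimated together, as with the multivariate Markov random fields of Mardia (1988) and the multivariate splines of Sun et al. (2013). Each variance is then a matrix, and less is known. The closest result is that of Berger et al. (2005), who found exact conditions in an exchangeable model with one unknown covariance matrix and known error covariance. Bodnar & Bodnar (2024) gave sufficient conditions for Jeffreys and reference priors in meta-analysis with known within-study covariances. Berger et al. (2020b) and Lin et al. (2021) studied one particular objective prior in deeper hierarchies. We know of no published characterisation in which the error covariance matrix is also unknown. The difficulty is that several matrices can degenerate at once, along directions whose relative position matters.

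In § 2, we describe the models and compare their likelihoods with those of balanced designs. The main results are in § 3. For one smooth term and priors of inverse Wishart type, Theorem 1 extends the theorem of Speckman & Sun to all dimensions, with no restriction on the hyperparameters or the data. One of its conditions has no scalar counterpart. The same argument settles the Jeffreys prior. Theorem 2 treats any number of terms and a wider class of priors, but requires a tree design and, for sufficiency, two rank assumptions. Computation is discussed in § 4.

## 2. PARTIALLY INFORMATIVE PRIORS FOR VECTOR SPLINES AND RELATED MODELS

### 2.1. Spline smoothing of vector responses

Suppose that $N$ vectors in $\mathbb R^k$ are observed at $n$ distinct points, with at least one at each point, and that

$$y_{il}=z_i+\varepsilon_{il}\quad(i=1,\ldots,n),\tag{1}$$

where the errors are independent $N_k(0,\Sigma_0)$. Let $Z$ have rows $z_i'$, and write $\operatorname{etr}(\cdot)=\exp\operatorname{tr}(\cdot)$. The matrix form of the partially informative normal prior is

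$$f(Z\mid\Sigma_1)\propto|\Sigma_1|^{-(n-p)/2}\operatorname{etr}(-\tfrac12\Sigma_1^{-1}Z'AZ),\tag{2}$$

where the penalty matrix $A\ge0$ has rank $n-p\ge1$. Inequalities between symmetric matrices refer to the positive semidefinite order.

Write $Z=T\Theta+\Gamma U_1$, where the columns of $T$ are a basis of $\ker A$ and $\Gamma'A\Gamma=I_{n-p}$. Then (1) and (2) are a case, with $q=1$, of the additive model

$$Y=X\Theta+\sum_{j=1}^qD_jU_j+\varepsilon .\tag{3}$$

Here $Y$ is $N\times k$, the known $N\times p$ matrix $X$ has rank $p<N$, the $D_j$ are known, and $\Theta$ has a constant prior. The rows of $\varepsilon$ are $N_k(0,\Sigma_0)$, those of $U_j$ are $N_k(0,\Sigma_j)$, and all are independent. Our results for (1) hold for any model (3) with $q=1$ if we set $n=\operatorname{rank}(X,D_1)>p$.

Let the columns of $K$ be an orthonormal basis of $\ker X'$. Put $V_0=I_{N-p}$ and $V_j=K'D_jD_j'K$. Integrating out $\Theta$ and the $U_j$ leaves a likelihood $L(\Sigma_0,\ldots,\Sigma_q)$. It is proportional to the density of the stacked rows of $K'Y$, which are normal with mean zero and covariance $\sum_{j=0}^qV_j\otimes\Sigma_j$.

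### 2.2. Additive models with tree designs

Let $\mathcal V_j$ be the column space of $V_j$, with dimension $r_j$. We say that (3) has a *tree design* if $0,\ldots,q$ are the vertices of a tree with root $0$ such that:

(a) $\mathcal V_j\subseteq\mathcal V_{j^-}$ for $j\ge1$, where $j^-$ is the parent of $j$;

(b) the sum of the spaces belonging to the children of any vertex is direct.

Every model with $q=1$ has a tree design. Additive smoothing splines without ties have $\mathcal V_j=\mathbb R^{N-p}$ for all $j$ and form a chain, as do nested random effects. Low-rank additive splines for which $(X,D_1,\ldots,D_q)$ has full column rank form a star.

Write $u\preceq j$ if $u$ lies on the path from $0$ to $j$, ends included, and define

$$m_j=r_j-\sum_{u:\,u^-=j}r_u,\qquad \Omega_j=\sum_{u\preceq j}\Sigma_u .$$

Let $\mathrm{SSE}_j$ be the matrix of residual sums of squares and products from the regression of $Y$ on $X$ and the $D_u$ with $u\not\preceq j$. Thus $\mathrm{SSE}=\mathrm{SSE}_0$ comes from the full model and has $m_0$ degrees of freedom. When $q=1$, we have $m_0=N-n$, $m_1=n-p$ and $\mathrm{SSE}_1=Y'KK'Y$.

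We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on the data, design and hyperparameters, and $f\asymp g$ if also $g\lesssim f$. The next lemma is a matrix version of the eigenvalue bounds used by Speckman & Sun (2003).

**Lemma 1.** *For a tree design there are matrices $S_1,\ldots,S_q\ge0$ and constants $\gamma,\gamma'>0$ such that $L_{\gamma'}\lesssim L\lesssim L_\gamma$, where*

$$L_\gamma=|\Sigma_0|^{-m_0/2}\operatorname{etr}(-\tfrac12\mathrm{SSE}\,\Sigma_0^{-1})\prod_{j=1}^q|\Omega_j|^{-m_j/2}\operatorname{etr}(-\gamma S_j\Omega_j^{-1}).$$

*Moreover, $\sum_{0\ne u\preceq j}S_u$ and $\mathrm{SSE}_j-\mathrm{SSE}$ have the same null space.*

*Proof.* Let $\mathcal V=\sum_{j\ge1}\mathcal V_j$. The component of $K'Y$ orthogonal to $\mathcal V$ is independent of the rest and contributes the first two factors.

For $j\ge1$, choose a complement $\mathcal F_j$ in $\mathcal V_j$ to the sum of the spaces of its children. Then $\mathcal V=\bigoplus_{j\ge1}\mathcal F_j$, and $\mathcal V_u=\bigoplus_{j\succeq u}\mathcal F_j$ for $u\ge1$. In coordinates on $\mathcal V$ adapted to this decomposition, each $V_u$ becomes a positive semidefinite matrix whose column space is a coordinate subspace, the whole space if $u=0$. It therefore lies between two positive multiples of the projection on that subspace. Hence the covariance matrix lies between two positive multiples of $\bigoplus_{j\ge1}I_{m_j}\otimes\Omega_j$. This proves the bounds with $S_j=Y_j'Y_j$, where $Y_j$ is the block of data coordinates for $\mathcal F_j$.

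Finally, $b$ lies in either of the stated null spaces exactly when the projection of $K'Yb$ on $\mathcal V$ belongs to $\bigoplus_{u\not\preceq j}\mathcal F_u=\sum_{u\not\preceq j}\mathcal V_u$. □

## 3. PROPRIETY OF POSTERIORS

### 3.1. Priors and notation

For $\Sigma>0$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_k$, put $\Delta(\Sigma)=\prod_{i<l}(\lambda_i-\lambda_l)$. The measure $\mu(d\Sigma)=|\Sigma|^{-(k+1)/2}d\Sigma$ is invariant under congruence and inversion. If $O$ is the matrix of eigenvectors and $dO$ is Haar measure on the orthogonal group, then

$$\mu(d\Sigma)\propto\Delta(\Sigma)\prod_i\lambda_i^{-(k-1)/2}\prod_i d\log\lambda_i\;dO.\tag{4}$$

For this and the other Jacobians used below, see Muirhead (1982, Ch. 2, 3).

We take the $\Sigma_j$ to be independent a priori, with densities

$$w_j(\Sigma_j)=|\Sigma_j|^{-a_j-(k+1)/2}\Delta(\Sigma_j)^{-c_j}\operatorname{etr}(-B_j\Sigma_j^{-1}),\tag{5}$$

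where $a_j$ is real, $B_j$ is symmetric and $0\le c_j\le1$. This is the shrinkage inverse Wishart form of Berger et al. (2020a). For $c_j=0$ it is of inverse Wishart type, and for $k=1$ it is the prior of Speckman & Sun (2003). Put

$$R_0=B_0+\tfrac12\mathrm{SSE},\quad\alpha_0=a_0+\tfrac12m_0,\qquad R_j=B_j,\quad\alpha_j=a_j\quad(j\ge1),$$

and let $\nu_j=\dim\ker R_j$.

**Lemma 2.** *Suppose that the design is a tree and the posterior under (5) is proper. Then, for every $j$, $R_j\ge0$ and either $\nu_j=0$ or $2\alpha_j<1-\nu_j$.*

*Proof.* Keep each $\Sigma_u$, $u\ne j$, between $I$ and $2I$. Keep the eigenvalues $\lambda_i$, $i<k$, of $\Sigma_j$ in $[2(k-i),2(k-i)+1]$, and let $\lambda_k=\epsilon\le1$. Then $\Omega_u\asymp I$ for all $u\ge1$. By Lemma 1 and (4), the unnormalised posterior mass is at least a constant times

$$\int_0^1\epsilon^{-\alpha_j-(k-1)/2}\,E\{\exp(-b'R_jb/\epsilon)\}\,\frac{d\epsilon}{\epsilon},$$

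where $b$ is uniform on the unit sphere. If $R_j$ has a negative eigenvalue, the expectation grows exponentially in $1/\epsilon$. If $R_j\ge0$ and $\nu_j\ge1$, then $\operatorname{pr}(b'R_jb\le\epsilon)\gtrsim\epsilon^{(k-\nu_j)/2}$, so convergence requires $1-\nu_j-2\alpha_j>0$. □

### 3.2. One smooth term and priors of inverse Wishart type

Two lemmas prepare for the first theorem.

**Lemma 3.** *Let $\xi_{il}$ $(i,l=1,\ldots,k)$ be independent standard normal variables. Let $\sigma_{il}>0$ and $D=\max_\pi\prod_i\sigma_{i\pi(i)}$, the maximum being over permutations. If $s>-1$, then $E|\det(\sigma_{il}\xi_{il})|^s\asymp D^s$, with constants depending only on $k$ and $s$.*

*Proof.* The inequality $|\det(\sigma_{il}\xi_{il})|\le D\sum_\pi\prod_i|\xi_{i\pi(i)}|$ gives the upper bound when $s\ge0$ and the lower bound when $s<0$.

For constants $a$ and $b$, $|a\xi+b|$ is stochastically at least as large as $|a\xi|$ (Anderson, 1955). Thus $E|a\xi+b|^s\ge|a|^sE|\xi|^s$ if $s\ge0$, and the reverse holds if $s<0$. Let $\pi$ attain the maximum. The determinant is affine in $\xi_{1\pi(1)}$, with coefficient $\sigma_{1\pi(1)}$ times a cofactor. Apply the inequality conditionally, and repeat for the cofactor with $\xi_{2\pi(2)}$, and so on. This gives the remaining bound, $D^s(E|\xi|^s)^k$, which is finite because $s>-1$. □

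**Lemma 4.** *Let $R_0,R_1,R_2\ge0$ be any $k\times k$ matrices, with $\nu_j=\dim\ker R_j$. Let $\alpha_0,\alpha_1,\alpha_2$ be any real numbers, with sum $\alpha$. The integral*

$$\iint\frac{\operatorname{etr}\{-R_0\Sigma_0^{-1}-R_1\Sigma_1^{-1}-R_2(\Sigma_0+\Sigma_1)^{-1}\}}{|\Sigma_0|^{\alpha_0}|\Sigma_1|^{\alpha_1}|\Sigma_0+\Sigma_1|^{\alpha_2}}\,\mu(d\Sigma_0)\mu(d\Sigma_1)\tag{6}$$

*is finite if and only if the following hold:*

(i) *$R_0+R_1+R_2>0$ and $2\alpha>k-1$;*

(ii) *for $j=0,1$, either $\nu_j=0$ and $2(\alpha-\alpha_j)>k-1$, or $\nu_j\ge1$ and $2\alpha_j<1-\nu_j$;*

(iii) *if $k\ge2$ and $\ker R_0=\ker R_1$ has dimension one, then $2\alpha_2>k$.*

*Proof.* We first diagonalise the two matrices simultaneously. Put $\Omega=\Sigma_0+\Sigma_1$, write $\Omega^{-1/2}\Sigma_0\Omega^{-1/2}=O\operatorname{diag}(x)O'$, and let $H=O'\Omega^{-1/2}$ have rows $\eta_i'$. Then $H\Sigma_0H'=\operatorname{diag}(x)$ and $H\Sigma_1H'=I-\operatorname{diag}(x)$. Also

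$$\mu(d\Sigma_0)\mu(d\Sigma_1)\propto\prod_i\{x_i(1-x_i)\}^{-(k+1)/2}\prod_{i<l}|x_i-x_l|\,dx\,dO\,\mu(d\Omega),$$

and $dO\,\mu(d\Omega)\propto|\det H|^{-k}dH$. With $s=2\alpha-k$, the integral (6) is therefore a constant times

$$\int_{(0,1)^k}F(x)\prod_ix_i^{-\alpha_0-(k+1)/2}(1-x_i)^{-\alpha_1-(k+1)/2}\prod_{i<l}|x_i-x_l|\,dx,\tag{7}$$

where

$$F(x)=\int|\det H|^s\exp\Big\{-\sum_i\eta_i'\Big(\frac{R_0}{x_i}+\frac{R_1}{1-x_i}+R_2\Big)\eta_i\Big\}\,dH.$$

For almost all values of the other rows, $\det H$ is a nonzero linear function of $\eta_1$. Hence $F=\infty$ if $s\le-1$. If the $R_j$ have a common null vector, integrating $\eta_1$ in that direction again gives $F=\infty$, since no power of the modulus of a nonzero affine function is integrable over the line. So (i) is necessary, and we now assume it.

Next we estimate $F$. Say that row $i$ has class $j(i)=0$ if $x_i\le\frac12$ and class $j(i)=1$ otherwise. Put $\zeta_i=-\log\min(x_i,1-x_i)$. Choose a basis of $\mathbb R^k$ in which $\ker R_0$ and $\ker R_1$ are coordinate subspaces, with index sets $\mathcal J_0$ and $\mathcal J_1$. This changes $F$ by a constant factor. By (i), the matrix of the $i$th quadratic form lies between constant multiples of $\operatorname{diag}_l(\sigma_{il}^{-2})$, where

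$$\sigma_{il}=1\quad(l\in\mathcal J_{j(i)}),\qquad\sigma_{il}=e^{-\zeta_i/2}\quad(l\notin\mathcal J_{j(i)}).$$

The constant multiples can be removed by rescaling $H$. Lemma 3 then gives

$$F(x)\asymp D^s\exp\Big\{-\tfrac12\sum_i(k-\nu_{j(i)})\zeta_i\Big\}.$$

Call a set of rows *matchable* if its rows $i$ can be assigned distinct columns in $\mathcal J_{j(i)}$. Then $-2\log D$ equals $\sum_i\zeta_i$ minus the largest sum of the $\zeta_i$ over a matchable set. Let $\nu=|\mathcal J_0\cup\mathcal J_1|$. By Hall's theorem, a largest matchable subset of $u$ rows of class 0 and $v$ rows of class 1 has size

$$\rho(u,v)=\min\{\min(u,\nu_0)+\min(v,\nu_1),\ \nu\}.$$

Let $u(h)$ and $v(h)$ count the rows of the two classes with $\zeta_i>h$. The matchable sets form a transversal matroid. Selecting rows greedily in decreasing order of $\zeta_i$ therefore attains $\rho\{u(h),v(h)\}$ for all $h$ at once (Edmonds, 1971). Hence

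$$-2\log D=\int_0^\infty[u(h)+v(h)-\rho\{u(h),v(h)\}]\,dh.$$

We have $|x_i-x_l|\le\exp\{-\min(\zeta_i,\zeta_l)\}$ within a class, and $|x_i-x_l|\le1$ between classes. Both bounds can be reversed, up to a constant, if the $\zeta_i$ are at least 2 and differ by at least 1. For each assignment of classes, the integrand of (7) with respect to $d\zeta$ is thus at most a constant times

$$\exp\Big[-\tfrac12\int_0^\infty\Psi\{u(h),v(h)\}\,dh\Big],\tag{8}$$

and is of this exact order when the $\zeta_i$ are so separated. Here

$$\Psi(u,v)=u(u-\nu_0-2\alpha_0)+v(v-\nu_1-2\alpha_1)+s\{u+v-\rho(u,v)\}.$$

Convergence is now decided by power counting, in the spirit of Weinberg (1960). If $\Psi(u,v)>0$ whenever $1\le u+v\le k$, then (8) is at most $\exp(-\delta\max_i\zeta_i)$ for some $\delta>0$, and (7) is finite. Suppose instead that $\Psi(u,v)\le0$ for one such pair. Give $u$ rows of class 0 and $v$ rows of class 1 values $\zeta_i\in[M+2i,M+2i+1]$, and give the other rows class 0 and values $\zeta_i\in[2i,2i+1]$. For $M=2k,2k+2,\ldots$ these are disjoint boxes of unit volume. On them the integrand is of order $\exp\{-M\Psi(u,v)/2\}\ge1$, so (7) diverges.

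It remains to simplify the inequalities $\Psi>0$. The pair $\Psi(1,0)>0$, $\Psi(0,1)>0$ is exactly (ii). Assume these, and put $u'=u1(\nu_0\ge1)$, $v'=v1(\nu_1\ge1)$ and $\kappa=u'+v'-\rho(u,v)\ge0$. Then

$$\Psi(u,v)=u\Psi(1,0)+v\Psi(0,1)+u(u-1)+v(v-1)+s\kappa.$$

Since $s>-1$, this is positive if $\kappa\le u(u-1)+v(v-1)$. That holds when $\max(u',v')\ge2$, because then $\kappa\le u'+v'-1$. When $u',v'\le1$, we have $\kappa=0$ unless $u'=v'=1$ and $\nu=1$. This last case arises exactly when the hypothesis of (iii) holds, and then $\Psi(1,1)=2\alpha_2-k$. □

For model (1), $\nu_0$ and $\nu_1$ are the nullities of $\mathrm{SSE}+2B_0$ and $B_1$. Consider the following conditions.

**Condition A.** Either

(A1) $B_1>0$ and $N-p+2a_0>k-1$; or

(A2) $B_1\ge0$, $\nu_1\ge1$ and $2a_1<1-\nu_1$.

**Condition B.** Either

(B1) $\mathrm{SSE}+2B_0>0$ and $n-p+2a_1>k-1$; or

(B2) $\mathrm{SSE}+2B_0\ge0$, $\nu_0\ge1$ and $N-n+2a_0<1-\nu_0$.

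**Condition C.** The exponents satisfy $N-p+2a_0+2a_1>k-1$.

**Condition D.** The matrix $\mathrm{SSE}_1+2B_0+2B_1$ is positive definite.

**Condition E.** If $k\ge2$ and the matrices $B_1$ and $\mathrm{SSE}+2B_0$ have the same one-dimensional null space, then $n-p>k$.

**Theorem 1.** *Take model (1) with priors (2) and (5), where $c_0=c_1=0$. For all $k\ge1$, all data, all real $a_0,a_1$ and all symmetric $B_0,B_1$, the posterior of $(Z,\Sigma_0,\Sigma_1)$ is proper if and only if Conditions A–E hold.*

*Proof.* By Lemma 2, we may assume that $R_0,R_1\ge0$. By Lemma 1, the posterior mass lies between constant multiples of two integrals (6). Both have $\alpha_0=a_0+\frac12(N-n)$, $\alpha_1=a_1$ and $\alpha_2=\frac12(n-p)$, and in each $R_2$ is a positive multiple of $S_1$. Since $\ker S_1=\ker(\mathrm{SSE}_1-\mathrm{SSE})$, the requirement $R_0+R_1+R_2>0$ is Condition D. The rest of Lemma 4(i) is Condition C, part (ii) gives Conditions A and B, and part (iii) is Condition E. □

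*Remark 1.* For $k=1$, Conditions A–C are those of Speckman & Sun (2003), and Condition E is void. Given Conditions A and B, Condition D then excludes only a null set of data, which their statement leaves implicit.

*Remark 2.* Condition E shows that the ranks of the scale matrices do not suffice to decide propriety. Take $k=2$, $N=n=p+2$, $\mathrm{SSE}_1>0$, $a_0=a_1=-0.1$ and $B_0=\operatorname{diag}(1,0)$. The posterior is proper for $B_1=\operatorname{diag}(0,1)$ and improper for $B_1=\operatorname{diag}(1,0)$.

Table 1 lists the consequences for some priors with $B_0=B_1=0$. It applies to almost all data, namely those for which $\mathrm{SSE}$ has rank $\min(k,N-n)$ and $\mathrm{SSE}_1$ has rank $\min(k,N-p)$.

**Table 1.** *Exact conditions for a proper posterior in model (1), for almost all data*

| Prior density | $N-n<k$ | $N-n\ge k$ |
|---|---|---|
| $(\det\Sigma_0\det\Sigma_1)^{-(k+1)/2}$ | never | never |
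| $1$ | $N-p\ge3k+2$ | $N-p\ge3k+2$ and $n-p\ge2k+1$ |
| $(\det\Sigma_0\det\Sigma_1)^{-1/2}$ | $N-p\ge3k$ | $n-p\ge2k$ |
| $(\det\Sigma_0)^{-(k+1)/2}$ | never | $n-p\ge2k+1$ |
| $(\det\Sigma_0)^{-(k+1)/2}(\det\Sigma_1)^{-1/2}$ | never | $n-p\ge2k$ |

Because $\alpha_2$ is arbitrary, Lemma 4 also covers some dependent priors.

**Corollary 1.** *In model (1) with prior (2), give $(\Sigma_0,\Sigma_1)$ the Jeffreys prior $w_J$ computed from $L$.*

(i) *If $N=n$ and $V_1$ is not a multiple of the identity, the posterior is proper if and only if $\mathrm{SSE}_1>0$.*

(ii) *If $N>n$, it is proper if and only if $\mathrm{SSE}>0$ and $n-p\ge k$. In particular, it is improper for all data when $0<N-n<k$.*

*Proof.* Let $\theta_r$ be the eigenvalues of $V_1$, of which $N-n$ are zero, and put $f_r(x)=x+\theta_r(1-x)$. At $\Sigma_0=\operatorname{diag}(x)$, $\Sigma_1=I-\Sigma_0$, the information matrix is block diagonal, with a $2\times2$ block for each pair $i\le l$. By the Cauchy–Binet formula, the determinant of this block is proportional to

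$$\sum_{r<r'}\frac{(\theta_r-\theta_{r'})^2}{f_r(x_i)f_r(x_l)f_{r'}(x_i)f_{r'}(x_l)}.$$

This is of order $1$ in case (i) and of order $(x_ix_l)^{-1}$ in case (ii). The Jeffreys measure is invariant under simultaneous congruence. In the two cases we therefore have, respectively,

$$w_J\asymp|\Sigma_0+\Sigma_1|^{-(k+1)},\qquad w_J\asymp(|\Sigma_0|\,|\Sigma_0+\Sigma_1|)^{-(k+1)/2}.$$

Apply Lemmas 1 and 4 with $R_0=\frac12\mathrm{SSE}$, $R_1=0$ and $2\alpha_1=-k-1$. The pair $(2\alpha_0,2\alpha_2)$ is $(-k-1,\ n-p+2k+2)$ in case (i) and $(N-n,\ n-p+k+1)$ in case (ii). In case (i), note that $\mathrm{SSE}_1>0$ implies $n-p\ge k$. □

### 3.3. Several smooth terms and shrinkage priors

Three or more matrices cannot in general be diagonalised together, so we use a different argument. For $M\ge0$ and $h\ge0$, let $\ell(M,h)$ be the number of eigenvalues of $M$ that exceed $e^h$. The *type* of a matrix $P\ge I$ is the vector $\tau$ of integer parts of the logarithms of its eigenvalues, in decreasing order.

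**Lemma 5.** *Let $O$ be a Haar orthogonal matrix. The following bounds hold with $C$ depending only on $k$.*

(i) *If $M\ge0$ has eigenvalues $\lambda_i$ and $W>0$ has eigenvalues $\omega_l$, then*

$$\operatorname{pr}(OMO'\le W)\le C\prod_{i:\lambda_i>0}\prod_l\min\{1,(\omega_l/\lambda_i)^{1/2}\}.$$

(ii) *If $P\ge I$, $\Lambda\ge0$ and $t(h)=\#\{i:\tau_i>h\}$, then $P+O\Lambda O'$ has type $\tau$ with probability at most*

$$C\exp\Big[-\tfrac12\int_0^\infty\{\ell(P,h)+\ell(\Lambda,h)-t(h)\}\{k-t(h)\}\,dh\Big].$$

*Proof.* For (i), take $M$ and $W$ diagonal, with $\lambda_1\ge\cdots\ge\lambda_k$. Let $G$ be uniform on the unit ball of the spectral norm. Write $G=OQ$, where $Q$ is upper triangular with positive diagonal. Then $O$ has the Haar distribution and $|Q_{il}|\le1$. By the ordering of the $\lambda_i$, we have $QM^{1/2}=M^{1/2}\tilde Q$ for a matrix with $|\tilde Q_{il}|\le1$. Thus $OMO'\le W$ implies $\|W^{-1/2}GM^{1/2}\|\le k$, and so $|G_{li}|\le\min\{1,k(\omega_l/\lambda_i)^{1/2}\}$. The volume of this box gives (i).

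For (ii), let $\mathcal B$ be the set of $W$ whose $i$th eigenvalue lies in $[e^{\tau_i},2e^{\tau_i+1}]$ for each $i$. If $P^*=P+O\Lambda O'$ has type $\tau$, then $\{W:P^*\le W\le2P^*\}\subseteq\mathcal B$. By invariance, the $\mu$-measure of this subset is a positive constant depending only on $k$. The required probability is therefore at most

$$C\int_{\mathcal B}1(P\le W)\operatorname{pr}(O\Lambda O'\le W)\,\mu(dW).$$

For $W\in\mathcal B$, the bound in (i) is at most a constant times

$$\exp\Big\{-\tfrac12\sum_{i,l}(\log\lambda_i-\tau_l)^+\Big\}=\exp\Big[-\tfrac12\int_0^\infty\ell(M,h)\{k-t(h)\}\,dh\Big].$$

Use this first with $M=\Lambda$. Then use it with $M=P$, integrating over the eigenvectors of $W$. Finally, (4) gives

$$\mu(\mathcal B)\le C\exp\Big\{\tfrac12\sum_i(k+1-2i)\tau_i\Big\}=C\exp\Big[\tfrac12\int_0^\infty t(h)\{k-t(h)\}\,dh\Big].$$

The product of the three bounds is (ii). □

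Call an array $(d,t)=(d_j,t_j)_{j=0}^q$ of integers in $\{0,\ldots,k\}$ *admissible* if

$$\max(d_j,t_{j^-})\le t_j\le d_j+t_{j^-}\quad(j=0,\ldots,q),$$

where $t_{0^-}=0$. The entries $d_j$ and $t_j$ will count the large eigenvalues of $\Sigma_j$ and $\Omega_j$. Define

$$g_j(d)=2a_jd-d(k-d)+c_jd(2k-d-1),$$

$$\Phi(d,t)=\sum_{j=0}^q\{g_j(d_j)+m_jt_j+(t_{j^-}+d_j-t_j)(k-t_j)\}.\tag{9}$$

**Condition F.** For every $j$, $R_j\ge0$ and either $\nu_j=0$ or $2\alpha_j<1-\nu_j$.

**Condition G.** Every nonzero admissible array has $\Phi(d,t)>0$.

For sufficiency we need two assumptions.

**Assumption 1.** At most one of $R_0,\ldots,R_q$ is both singular and nonzero.

**Assumption 2.** For every $j\ge1$ with $m_j>0$, we have $\mathrm{SSE}_j+2\sum_{u\preceq j}B_u>0$.

Assumption 1 holds whenever each of $B_1,\ldots,B_q$ is zero or positive definite. Under Condition F, Assumption 2 holds if $R_0>0$. For additive smoothing splines without ties it also holds if $Y'KK'Y>0$, which is true for almost all data when $N-p\ge k$.

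**Theorem 2.** *Take model (3) with a tree design and priors (5).*

(i) *If the posterior is proper, then Conditions F and G hold.*

(ii) *Under Assumptions 1 and 2, Conditions F and G imply that the posterior is proper.*

*Proof.* Condition F is necessary by Lemma 2. To prove that Condition G is necessary, fix a nonzero admissible array and a large number $M$. Restrict the $i$th eigenvalue of $\Sigma_j$ to $[2(k-i)+1,2(k-i)+2]$ if $i>d_j$, and to $M$ times this interval if $i\le d_j$. Since every $\Sigma_j\ge I$, all exponential factors in (5) and Lemma 1 are bounded away from zero and may be dropped. By (4), the prior mass of the $j$th set is then of order $M^{-g_j(d_j)/2}$, and the eigenvector matrices are independent and Haar distributed.

Let $\Omega_{0^-}=0$, $C_{0^-}=0$ and $C_j=C_{j^-}+10k$. Let $\mathcal A_j$ be the event that at most $t_j$ eigenvalues of $\Omega_j$ exceed $C_j$. Put $f=t_j-t_{j^-}$ and $v=d_j-f$, so that $0\le v\le t_{j^-}$. Generate the matrices with parents before children. We claim that, on $\mathcal A_{j^-}$,

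$$\operatorname{pr}(\mathcal A_j\mid\text{earlier matrices})\gtrsim M^{-v(k-t_j)/2}.\tag{10}$$

Choose orthonormal coordinates whose first $t_{j^-}$ axes are leading eigenvectors of $\Omega_{j^-}$, spanning a space $\mathcal W$. Represent the leading $d_j$-dimensional eigenspace of $\Sigma_j$ as the column space of a $k\times d_j$ standard normal matrix $G$. Partition its rows into groups of sizes $t_{j^-}$, $f$ and $k-t_j$, and its columns into groups of sizes $f$ and $v$; empty blocks are allowed. Let $G^0$ have $G^0_{21}=I_f$, orthonormal columns in $G^0_{12}$, and zeros elsewhere. The event

$$\|G-G^0\|\le\tfrac12,\qquad\|G_{32}-G_{31}G_{21}^{-1}G_{22}\|\le M^{-1/2}$$

has probability at least a constant times $M^{-v(k-t_j)/2}$.

On this event, form $\tilde G$ from $G$ by replacing $G_{32}$ with $G_{31}G_{21}^{-1}G_{22}$. The columns of $\tilde G$ together with $\mathcal W$ span a space of dimension $t_j$. Any unit vector $b$ orthogonal to this space has $b'\Omega_{j^-}b\le C_{j^-}$ and $\|G'b\|\le M^{-1/2}$. The projection on the column space of $G$ is at most $4GG'$, so $b'\Sigma_jb\le10k$. Hence $\mathcal A_j$ occurs, which proves (10).

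On $\mathcal A_j$ we have $|\Omega_j|\lesssim M^{t_j}$. By Lemma 1, the restricted set therefore has unnormalised posterior mass at least a constant times $M^{-\Phi(d,t)/2}$. Some $d_j$ is positive, so these sets are disjoint as $M$ runs through the powers of $4k$. Thus propriety requires $\Phi(d,t)>0$, and (i) follows.

To prove (ii), we first reduce to an orthogonally invariant integrand. If $u\preceq j$, then $\Sigma_u^{-1}\ge\Omega_u^{-1}\ge\Omega_j^{-1}$. Assumption 2 and the last part of Lemma 1 then give

$$\tfrac12\sum_{u\ge0}\operatorname{tr}(R_u\Sigma_u^{-1})+\gamma\sum_{u\ge1}\operatorname{tr}(S_u\Omega_u^{-1})\ge\epsilon\sum_{j\ge1:\,m_j>0}\operatorname{tr}(\Omega_j^{-1})$$

for some $\epsilon>0$. Put $P_j=I+\Omega_j$, so that $|\Omega_j|^{-m_j/2}\operatorname{etr}(-\epsilon\Omega_j^{-1})\lesssim|P_j|^{-m_j/2}$. The unnormalised posterior density with respect to $\prod_j\mu(d\Sigma_j)$ is then at most a constant times

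$$\prod_{j=0}^q|\Sigma_j|^{-\alpha_j}\Delta(\Sigma_j)^{-c_j}\operatorname{etr}(-\tfrac12R_j\Sigma_j^{-1})\ \prod_{j=1}^q|P_j|^{-m_j/2}.\tag{11}$$

Let $\lambda_{j1}\ge\cdots\ge\lambda_{jk}$ be the eigenvalues of $\Sigma_j$. In bounding the integral of (11), we may replace its $j$th exponential factor by a constant times

$$\prod_i\min(1,\lambda_{ji})^{\beta_j/2},\tag{12}$$

where $\beta_j=k-\nu_j$ if $\nu_j\ge1$, and $\beta_j$ is as large as we wish if $\nu_j=0$. When $R_j=0$ or $R_j>0$, this is a pointwise bound. By Assumption 1, at most one index $j$ remains. All other factors are now invariant under simultaneous orthogonal conjugation of $\Sigma_0,\ldots,\Sigma_q$, so the remaining factor may be averaged over the orthogonal group. Its average satisfies

$$E\operatorname{etr}(-\tfrac12OR_jO'\Sigma_j^{-1})\le\sum_{r=1}^\infty e^{-(r-1)/2}\operatorname{pr}(OR_jO'\le r\Sigma_j).$$

By Lemma 5(i), this is at most a constant times (12).

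Put $x_{ji}=\log\lambda_{ji}$, $x^-_{ji}=\max(-x_{ji},0)$ and $d_j(h)=\ell(\Sigma_j,h)$. In (4) and (11), use the bound $\Delta(\Sigma_j)^{1-c_j}\le\prod_i\lambda_{ji}^{(1-c_j)(k-i)}$. Apart from (12), the exponent of $\lambda_{ji}$ becomes

$$\theta_{ji}=-\alpha_j-\tfrac12(k-1)+(1-c_j)(k-i).$$

Condition F gives $\theta_{ji}+\frac12\beta_j>0$. Also $-2\sum_{i\le d}\theta_{ji}$ equals $g_j(d)$ for $j\ge1$, and $g_0(d)+m_0d$ for $j=0$. The first product in (11) thus contributes a density in $x$ that is at most a constant times

$$\exp\Big(-\epsilon'\sum_{j,i}x_{ji}^--\tfrac12\int_0^\infty\Big[m_0d_0(h)+\sum_jg_j\{d_j(h)\}\Big]dh\Big)\tag{13}$$

for some $\epsilon'>0$. Given $x$, the eigenvector matrices are independent and Haar distributed.

Now split the integral according to the types $\tau_j$ of the $P_j$, and put $t_j(h)=\#\{i:\tau_{ji}>h\}$. Then $|P_j|\ge\exp\int_0^\infty t_j(h)\,dh$, and $\ell(P_j,h)=t_j(h)$ outside a set of $h$ of measure at most $k$. Apply Lemma 5(ii) to $P_j=P_{j^-}+\Sigma_j$, taking parents before children and $P_{0^-}=I$. Given $x$, the probability of the specified types is at most a constant times

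$$\exp\Big[-\tfrac12\sum_j\int_0^\infty\{t_{j^-}(h)+d_j(h)-t_j(h)\}\{k-t_j(h)\}\,dh\Big].\tag{14}$$

The minimax characterisation of eigenvalues gives

$$\ell(P_j,h)\ge\max\{\ell(P_{j^-},h),d_j(h)\},\qquad\ell(P_j,h+\log2)\le\ell(P_{j^-},h)+d_j(h).$$

So, whenever the specified types can occur, the array $\{d(h),t(h)\}$ is admissible outside a set of $h$ whose measure is bounded in terms of $k$ and $q$. Only finitely many arrays exist, so this set changes the exponents by a bounded amount. Admissible arrays have $d_0=t_0$. Hence the product of (13), (14) and $\prod_{j\ge1}|P_j|^{-m_j/2}$ is at most a constant times

$$\exp\Big[-\epsilon'\sum_{j,i}x_{ji}^--\tfrac12\int_0^\infty\Phi\{d(h),t(h)\}\,dh\Big].$$

The array is nonzero exactly when $h<h^*=\max_{j,i}\max(x_{ji},\tau_{ji})$. By Condition G, the last expression is at most $C\exp(-\epsilon'\sum x_{ji}^--\delta h^*)$ for some $\delta>0$. This is integrable in $x$ and summable over the types. □

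For power priors on the smooth terms, Condition G reduces to one inequality for each vertex.

**Corollary 2.** *Take a tree design with all $c_j=0$ and $B_1=\cdots=B_q=0$, and suppose that Assumption 2 holds. The posterior is proper if and only if Condition F holds and*

$$s_j=r_j+2\sum_{u\succeq j}a_u>k-1\quad(j=0,\ldots,q).$$

*Proof.* Assumption 1 holds, and Condition F gives $2a_j<1-k$ for $j\ge1$. Since $m_j+2a_j=s_j-\sum_{u:\,u^-=j}s_u$, we can rearrange (9) as

$$\Phi(d,t)=\sum_j\{(t_j-t_{j^-})(s_j+t_j-k)-(t_j-d_j)(2a_j+d_j)\}.$$

If $t_j>d_j$, then $j\ge1$ and $d_j\le k-1$, so $-(t_j-d_j)(2a_j+d_j)>0$. If all $s_j>k-1$, the first product is nonnegative, and is positive when $t_j>t_{j^-}$. Every nonzero admissible array has such a $j$, so Condition G holds. Conversely, the array with $d_u=t_u=1$ for $u\succeq j$ and zeros elsewhere has $\Phi=s_j+1-k$. □

*Remark 3.* For $q=1$, the array $d_0=t_0=0$, $d_1=t_1=1$ gives $m_1+2a_1>(1-2c_1)(k-1)$. This agrees with the tail condition of Berger et al. (2005) for known error covariance.

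*Remark 4.* In general, arrays with entries larger than one cannot be ignored. Take $k=2$ and a chain with all $r_j=N-p\ge2$, and let all $B_j=I$ and all $a_j=c_j=0$. Every nonzero admissible array of zeros and ones has $\Phi=N-p-1>0$. However, for $q\ge2$ the array with $d_0=t_0=0$, $d_1=\cdots=d_q=1$, $t_1=1$ and $t_2=\cdots=t_q=2$ has $\Phi=2(N-p)-q$. The posterior is therefore improper when $q\ge2(N-p)$.

## 4. COMPUTATION

Conditions A–F need only elementary matrix calculations. Condition G involves exponentially many arrays, but it can be checked recursively. Let $\phi_j(t_{j^-},d_j,t_j)$ denote the $j$th summand in (9).

**Algorithm 1** (Checking Condition G)

*Step 1.* Working from the leaves to the root, compute for $e=0,\ldots,k$

$$\Phi_j(e)=\min\Big\{\phi_j(e,d,t)+\sum_{u:\,u^-=j}\Phi_u(t)\Big\},$$

where the minimum is over integers with $d\ge0$ and $\max(d,e)\le t\le\min(k,d+e)$.

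*Step 2.* Accept if $\phi_j(0,t,t)+\sum_{u:\,u^-=j}\Phi_u(t)>0$ for all $j$ and all $t=1,\ldots,k$.

The algorithm is correct because $t_j$ is nondecreasing along paths from the root. The support of a nonzero admissible array is therefore a disjoint union of complete subtrees, and $\Phi$ is additive over them. The cost is $O(qk^3)$.

When all $c_j=0$ and the posterior is proper, a Gibbs sampler can alternate a normal draw of $(\Theta,U_1,\ldots,U_q)$ with independent inverse Wishart draws of the $\Sigma_j$. Full conditional distributions may be proper even when the posterior is not (Hobert & Casella, 1996), so the conditions should be checked before sampling.

For $q\ge2$, our results do not characterise propriety for designs that are not trees, or when Assumption 1 or 2 fails. Remark 2 shows that, without Assumption 1, an answer must involve the relative position of the null spaces of the scale matrices.
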